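# The Limits of Dual Feasibility: Sharp Thresholds for ReLU Gradient Flows Beyond Orthogonal Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Pilanci showed that, on orthogonal separable data, gradient flow from small initialization solves the convex max-margin program of a two-layer ReLU network. We determine how far this assumption can be relaxed. Let $\kappa$ be the largest total amount of wrong-signed correlation between one sample and all the others, so that orthogonal separable data have $\kappa=0$. For $\kappa<1/2$, wide networks still converge to the exact global optimum. Immediately above $1/2$, we construct $N$ samples on which the flow loses a factor $\Omega(\sqrt N)$ in margin. This order is tight: for fixed $\kappa<1$ and unit inputs, no KKT point is worse. Immediately above $1$, the flow can fail to fit the data at every width. The convex program changes at the same point as the flow. It reduces to a two-neuron cone program for $\kappa\le1/2$ and is NP-hard under any larger bound on $\kappa$.

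## 1 Introduction

Over-parameterized neural networks can fit their training data in many ways, and the training algorithm selects one of them. When is the selected network the one of largest margin? Let $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$, $n\in[N]$, be the data and let $f(\theta;x)$ be a homogeneous network. Once the logistic loss is small enough, gradient flow converges in direction to a KKT point of
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_nf(\theta;x_n)\ge1,\ n\in[N],\tag{1}$$
see [2, 3]. This problem is non-convex, so a KKT point need not be optimal.

For two-layer ReLU networks, Wang and Pilanci [1] rewrite (1) as a convex program. They observe that a KKT point is globally optimal when its multiplier is feasible for the convex dual. They verify this for the limit of the flow on *orthogonal separable* data, where inner products are positive within each class and non-positive across classes. A single inner product of the wrong sign violates this assumption.

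In this work, we find how much violation their conclusion tolerates. Suppose that $N\ge4$ unit inputs satisfy $y_ny_kx_n^Tx_k\ge-\varepsilon$ for all $n,k$. The critical value is exactly
$$\varepsilon=\frac1{2(N-1)}.$$
Below it, wide networks with small initialization reach the global optimum on every such dataset. Above it, they fail on some dataset. If $\varepsilon$ exceeds it by a fixed factor, they can lose a factor of order $\sqrt N$.

### 1.1 Related Work

Orthogonal separability was introduced by Phuong and Lampert [4]. Lyu et al. [5] prove that all KKT points are optimal under this assumption, and the dynamics are studied further in [6, 7]. These results allow no wrong sign. Work on nearly orthogonal data [8, 9] allows both signs but needs all correlations to be small. It describes the rank and decision boundary of the limit, without proving global optimality for ReLU networks. Global optimality is also known for leaky ReLU networks on symmetric separable data [5] and for infinitely wide networks with smooth activations [10].

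Several papers give negative results on particular datasets. Vardi et al. [11] find a suboptimal limit at width two. Wang and Ma [12] find one for two nearly parallel classes with a fixed output layer. Boursier and Flammarion [13] show failure to interpolate at every width for the square loss. None of these locates a threshold. On the computational side, Wang and Pilanci [16] solve (1) in polynomial time for orthogonal separable data and derive NP-hardness in general from Max-Cut.

We use several ideas from this literature. Steering the early dynamics with heavily weighted points appears in [5]. Comparing neuron norms on the time scale $\log(1/\alpha)$, where $\alpha$ is the initialization scale, comes from work on orthogonal regression [14, 15]. Bounding KKT multipliers through the largest one appears in [8]. Proposition 1 adapts the link between stationary points and subsampled convex programs in [17]. The margin monotonicity in Lemma 6 is due to [2].

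## 2 Preliminaries

### 2.1 Problem setting

We consider
$$f(\theta;x)=\sum_{i=1}^ma_i(x^Tw_i)_+,\qquad q_n=y_nf(\theta;x_n),\qquad \mathcal L=\sum_n\ell(q_n),$$
with $\ell(q)=\log(1+e^{-q})$ and nonzero inputs. The flow is $\dot\theta\in-\partial^\circ\mathcal L(\theta)$, where $\partial^\circ$ is the Clarke subdifferential. It may have several solutions, and our statements hold for all of them.

Let $P^*$ be the optimal value of (1) over all widths, which is the value of the convex program in [1]. The normalized margin is $\gamma(\theta)=2\min_nq_n/\|\theta\|^2$. Its optimum is $\gamma^*=1/P^*$.

Let $Z$ have rows $y_nx_n^T$ and put $G=ZZ^T$. Write $G=G_+-G_-$ for the entrywise positive and negative parts, and define
$$\kappa=\frac{\max_n\sum_k(G_-)_{nk}}{\min_n\|x_n\|^2},\qquad R=\frac{\max_n\|x_n\|}{\min_n\|x_n\|}.\tag{2}$$
A bound on $\kappa$ places no restriction on correlations of the correct sign. We call the data *$\varepsilon$-orthogonal separable* if the inputs are unit vectors and all $G_{nk}\ge-\varepsilon$. In that case $\kappa\le(N-1)\varepsilon$. Following [16], the data are *negatively correlated* if $x_n^Tx_k\le0$ whenever $y_n\ne y_k$.

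The *sign* of neuron $i$ is the sign of $a_i$. The neuron is *active* on $x_n$ if $x_n^Tw_i>0$. It is *covering* if it is active on every sample whose label equals its sign.

We initialize at $\theta(0)=\alpha\bar\theta$, where $|\bar a_i|=\|\bar w_i\|$ and $x_n^T\bar w_i\ne0$ for all $n,i$. "For small $\alpha$" means for all $\alpha>0$ below a bound depending on the data and on $\bar\theta$. We call $\bar\theta$ *complete* if every open cone of the hyperplane arrangement $\{x_n^\perp\}$ contains a neuron of each sign. With independent uniform directions and signs, this holds with probability tending to one as $m\to\infty$.

### 2.2 Outline of the results

The first theorem extends the convergence result of [1].

**Theorem 1.** *Suppose that $\kappa<1/2$ and that $\bar\theta$ has a covering neuron for each nonempty class. For small $\alpha$, the flow converges in direction to a global minimizer of (1), and $\gamma(\theta(t))\to\gamma^*$.*

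Data with $\kappa<1$ are linearly separable, by (4) below, so every complete initialization qualifies. Our main result shows that the constant $1/2$ cannot be improved, even for complete initializations.

**Theorem 2.** *Let $N\ge4$.*

*(a) Let $\kappa_0\in(1/2,2/3]$ and $\varepsilon=\kappa_0/(N-1)$. There is an $\varepsilon$-orthogonal separable dataset of $N$ samples such that, for every complete $\bar\theta$ and small $\alpha$, the loss tends to zero and*
$$\frac{\gamma^*}{\lim_{t\to\infty}\gamma(\theta(t))}>\max\Big\{1,\ \tfrac12\sqrt{(2\kappa_0-1)N}\Big\}.$$

*(b) Let $\varepsilon>1/(N-2)$. There is an $\varepsilon$-orthogonal separable dataset of $N$ samples in $\mathbb R^3$, with $\kappa\le(N-2)\varepsilon$, such that for every width, every $\bar\theta$ and small $\alpha$, one sample has $q_n\le0$ at all large times.*

*These datasets have positive labels. One may append any number of copies of a unit vector orthogonal to the inputs, labeled $-1$. This preserves $\kappa$ and the conclusions, with $\frac14$ in place of the factor $\frac12$ in (a).*

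The next theorem matches both the order $\sqrt N$ in (a) and the threshold $\kappa=1$ in (b).

**Theorem 3.** *Suppose that $\kappa<1$. Every KKT point of (1) has margin at least $(1-\kappa)\gamma^*/(R\sqrt N)$. Suppose also that the data are negatively correlated and that each sample activates a neuron of its own sign in $\bar\theta$. Then, for small $\alpha$, the flow converges in direction to a KKT point.*

Consider the worst case over negatively correlated datasets of $N$ unit inputs with $\kappa\le\kappa_0$, trained from small complete initializations. Theorems 1–3 give three regimes.

| Bound on $\kappa$ | Fits the data | Worst ratio of optimal to attained margin |
|---|---|---|
| $\kappa_0<1/2$ | always | $1$ |
| $1/2<\kappa_0<1$ | always | $\Theta(\sqrt N)$ |
| $\kappa_0>1$ | not always | $\infty$ |

The first threshold also governs the convex program itself.

**Theorem 4.** *If $\kappa\le1/2$, then $P^*$ is the value of the second-order cone program*
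$$\min_{v_+,v_-\in\mathbb R^d}\|v_+\|+\|v_-\|\quad\text{s.t.}\quad x_n^Tv_{y_n}\ge1+(x_n^Tv_{-y_n})_+,\ n\in[N].\tag{3}$$
*For every fixed $\kappa_0>1/2$, computing $P^*$ to relative error $N^{-6}$ is NP-hard on rational data with $\kappa\le\kappa_0$.*

### 2.3 Convex geometry of the two thresholds

Take unit inputs with positive labels. Near the origin, a neuron with active set $S$ turns toward $g=\sum_{n\in S}x_n$ and grows at rate $\|g\|/2$. For a sample $x$ outside $S$,
$$\|g+x\|^2-\|g\|^2\ge1-2\kappa,\qquad x^T(g+x)\ge1-\kappa.$$
For $\kappa<1/2$, the first inequality says that covering neurons grow fastest. For $\kappa<1$, the second says that a neuron keeps its samples until they start to be fitted. Between the two thresholds, covering neurons survive the early phase but can be overtaken by neurons with small active sets.

## 3 Convex max-margin problem and KKT points

Rescaling all inputs only rescales $\theta$ and time, so we assume $\min_n\|x_n\|=1$. The symmetric matrix $G_-$ then has row sums at most $\kappa$. Hence, for $\mu\ge0$,
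$$(G\mu)_n\ge\mu_n-(G_-\mu)_n\ge\mu_n-\kappa\|\mu\|_\infty,\qquad\|Z^T\mu\|^2\ge(1-\kappa)\|\mu\|^2.\tag{4}$$

A *mask* of $w_i$ is a vector $\sigma_i\in[0,1]^N$ whose $n$-th entry is $1$ if $x_n^Tw_i>0$ and $0$ if $x_n^Tw_i<0$. For $\lambda\ge0$, put
$$\varphi_\lambda(u)=\sum_ny_n\lambda_n(x_n^Tu)_+,\qquad\Phi(\lambda)=\max_{\|u\|\le1}|\varphi_\lambda(u)|.$$
A feasible $\theta$ is a *KKT point* if there are masks and $\lambda\ge0$ with
$$w_i=a_iZ^T(\sigma_i\circ\lambda),\qquad a_i=\varphi_\lambda(w_i),\qquad\lambda_n(q_n-1)=0,\tag{5}$$
where $\circ$ is the entrywise product. The dual variable of [1] is $y\circ\lambda$, and dual feasibility means $\Phi(\lambda)\le1$. We use their certificate in the following quantitative form.

**Lemma 1.** *Every $\lambda\ge0$ satisfies $\sum_n\lambda_n\le\Phi(\lambda)P^*$. At a KKT point, $|a_i|=\|w_i\|$ and $\frac12\|\theta\|^2=\sum_n\lambda_n$, so $\gamma(\theta)\ge\gamma^*/\Phi(\lambda)$.*

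The next proposition will turn approximate optimality into exact optimality.

**Proposition 1.** *For fixed data and width, $\gamma$ takes finitely many values on KKT points.*

## 4 Dual feasibility beyond orthogonal separability

Negating all labels and output weights exchanges the two signs, so we state one-sided results for the positive sign. Define the box
$$\mathcal B(\lambda)=\{\mu:\ \mu_n=\lambda_n\text{ if }y_n=1,\quad0\le\mu_n\le\lambda_n\text{ if }y_n=-1\}.$$
The following lemma measures what a neuron loses by being inactive on positive samples.

**Lemma 2.** *Let $\mu\in\mathcal B(\lambda)$, $\|u\|=1$ and $I=\{n:y_n=1,\ x_n^Tu\le0\}$. Then*
$$\big(\varphi_\lambda(u)\big)_+^2\le\|Z^T\mu\|^2-\sum_{n\in I}\lambda_n\big((G\mu)_n-\kappa\|\mu\|_\infty\big).$$

At a KKT point, put $\mu^{(i)}=a_i^2\,\sigma_i\circ\lambda$, so that $a_iw_i=Z^T\mu^{(i)}$. Let $\mu^+$ and $\mu^-$ be the sums of these vectors over positive and negative neurons.

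**Lemma 3.** *If $\kappa<1$, then $\|\mu^++\mu^-\|_\infty\le1/(1-\kappa)$.*

These lemmas give two bounds on the dual constraint.

**Proposition 2.** *Suppose that $\kappa\le1/2$. If all nonzero neurons of the same sign in a KKT point have the same direction, then $\Phi(\lambda)\le1$.*

**Proposition 3.** *Suppose that $\kappa<1$. Every KKT point has $\Phi(\lambda)\le R\sqrt N/(1-\kappa)$.*

## 5 Sub-gradient flow dynamics

Along the flow, put $\lambda_n=1/(1+e^{q_n})\in(0,1)$. For almost every $t$, there are masks such that
$$\dot w_i=a_iZ^T(\sigma_i\circ\lambda),\qquad\dot a_i=\varphi_\lambda(w_i).\tag{6}$$
Signs are preserved, and $b_i:=|a_i|=\|w_i\|$ at all times. We call $b_i$ the norm of the neuron and write $u_i=w_i/b_i$. If neuron $i$ is active on $x_n$, then (4) gives
$$\operatorname{sign}(a_i)\,y_n\,\frac{d}{dt}x_n^Tw_i\ge b_i\big(\lambda_n-\kappa\|\lambda\|_\infty\big).\tag{7}$$

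Below, $c$ and $C$ are positive constants depending only on the data and $\bar\theta$. Asymptotic notation refers to $\alpha\to0$, uniformly over solutions and over the stated times.

**Lemma 4.** *Suppose that $\kappa<1$.*

*(a) For $t\ge s$, we have $b_i(t)\ge c\,b_i(s)-C\alpha$.*

*(b) While two neurons of the same sign are covering, $b_ib_j\|u_i-u_j\|^2$ is non-increasing.*

Put $\Lambda=\log(1/\alpha)$ and $\eta=\Lambda^{-1/4}$. A neuron *holds* sample $n$ at time $t$ if it has sign $y_n$, is active on $x_n$, and has reached norm $\eta$ at some time up to $t$. Let $t_n$ be the infimum of the times at which $n$ is held, and let $\bar t=\Lambda+\max_nt_n$.

**Lemma 5.** *Suppose that each sample activates a neuron of its own sign in $\bar\theta$. Suppose that either $\kappa<1/2$, or $\kappa<1$ and the data are negatively correlated. For small $\alpha$, we have $t_n\le C\Lambda$, and the following hold.*

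*(a) On $[0,t_n]$, we have $\lambda_n=\frac12+o(1)$, and neurons of sign $-y_n$ satisfy $(x_n^Tw_i)_+\le C\alpha$.*

*(b) On $[0,t_n]$, a neuron of sign $y_n$ that is active on $x_n$ stays active. If it is active at time $0$, then $x_n^Tw_i\ge cb_i$ and $b_i\ge c\alpha e^{ct}$.*

*(c) We have $\int_{t_n}^{\bar t}\lambda_n\,dt=o(\Lambda)$ and $\mathcal L(\theta(\bar t))=o(1)$.*

For the late phase, let $h=\ell^{-1}(\mathcal L)$ and let $\vartheta$ be the angle between $\theta$ and $\dot\theta$.

**Lemma 6.** *Suppose that $\kappa<1$. Once $h\ge1$, both $h$ and $\|\theta\|$ increase to infinity, $h\le\min_nq_n\le h+C$, and*
$$\frac{d}{dt}\log\frac h{\|\theta\|^2}\ge\tan^2\vartheta\,\frac d{dt}\log\|\theta\|^2,$$
$$\|\dot\theta\|^2\ge ch\|\lambda\|^2,\qquad\frac d{dt}\|\theta\|^2\le C\dot h,\qquad\|\lambda\|_1\le C\dot h/h.$$

### 5.1 Datasets below the threshold

**Proposition 4.** *Under the assumptions of Theorem 1, let $T$ be the time at which $h=\Lambda^3$. The neurons split into major and minor ones with the following properties on $[\bar t,T]$. Minor neurons have norm at most $\alpha^c$. Major neurons of the same sign satisfy $\|u_i-u_j\|\le C\alpha^{1/4}$.*

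Before time $T$, the normalized flow passes close to a KKT point. Proposition 4 shows that this point has one direction per sign, so it is optimal by Proposition 2. Margin monotonicity and Proposition 1 then force the final limit to be optimal. Appendix E.1 gives the details.

**Remark 1.** The proof only needs initial norms $O(\alpha)$ and covering neurons whose pre-activations on their class are at least $c\alpha$. On orthogonal separable data, (6) shows that a neuron active on one sample of its class reaches this state in bounded time. This recovers the setting of [1]. In general, the covering assumption cannot be dropped. For $N$ orthonormal positive samples, strictly inactive neurons stay inactive. Without a covering neuron, $\gamma\le\sqrt{N-1}/N<\gamma^*$.

### 5.2 Datasets above the threshold

**Dataset A.** Let $2\le K\le M$ and $\frac1{2(M+1)}<\varepsilon_0<\frac1{2M}$. For a small $\delta>0$, take unit vectors $p_0,\dots,p_K$ with
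$$p_k^Tp_l=-\varepsilon_0,\qquad p_0^Tp_k=-\varepsilon_0+(K-k)\delta\qquad(k,l\ge1,\ k\ne l).$$
Their Gram matrix is positive definite because $K\varepsilon_0<1/2$. The dataset has $M$ copies of $p_0$ and one copy of every other $p_k$, all labeled $+1$.

**Proposition 5.** *Fix $\delta$ small enough. For every complete $\bar\theta$ and small $\alpha$, there is a time after which every positive neuron is active on at most one of $p_1,\dots,p_K$.*

The fastest neurons are those with active sets $\{p_0,p_k\}$. The perturbation $\delta$ makes them grow one after another, with long pauses in between. During the pause after $p_k$ is fitted, every neuron that also sees a later sample is pushed off $p_k$ permanently. This destroys the covering neurons, which could otherwise improve the margin in the late phase.

**Dataset B.** Let $M\ge2$ and $1/M<\varepsilon_0\le0.6$. Take unit vectors with
$$p_0^Tp_1=-\varepsilon_0,\qquad p_0^Tp_2=0.7,\qquad p_1^Tp_2=\zeta.$$
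Here $0<\zeta<\min\{\varepsilon_0,M\varepsilon_0-1\}$ is small enough that the Gram matrix is positive definite. The dataset has $M$ copies of $p_0$ and one copy each of $p_1$ and $p_2$, all labeled $+1$.

**Proposition 6.** *For every $\bar\theta$ and small $\alpha$, there is a time after which no positive neuron is active on $p_1$.*

Here a neuron that moves toward $p_1$ activates $p_2$ and then $p_0$, which pushes it off $p_1$. Both propositions remain valid with the negative class described in Theorem 2.

## 6 Conclusion

Global convergence to the convex optimum extends from orthogonal separable data to $\kappa<1/2$, and no larger constant is possible. The same constant separates a two-neuron convex program from an NP-hard one. We have not decided the behavior of the flow at the endpoints $\kappa=1/2$ and $\kappa=1$. We also leave open whether the flow always fits the data for $1/2<\kappa<1$ without negative correlation. Our initialization scale may depend on the width, and we give no explicit bound on it.

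## References

[1] Y. Wang and M. Pilanci. The convex geometry of backpropagation: Neural network gradient flows converge to extreme points of the dual convex program. arXiv:2110.06488.

[2] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

[3] Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.

[4] M. Phuong and C. Lampert. The inductive bias of ReLU networks on orthogonally separable data. ICLR, 2021.

[5] K. Lyu, Z. Li, R. Wang and S. Arora. Gradient descent on two-layer nets: Margin maximization and simplicity bias. NeurIPS, 2021.

[6] H. Min, E. Mallada and R. Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. arXiv:2307.12851.

[7] H. Min, Z. Zhu and R. Vidal. Neural collapse under gradient flow on shallow ReLU networks for orthogonally separable data. arXiv:2510.21078.

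[8] S. Frei, G. Vardi, P. Bartlett, N. Srebro and W. Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. arXiv:2210.07082.

[9] Y. Kou, Z. Chen and Q. Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935.

[10] L. Chizat and F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.

[11] G. Vardi, O. Shamir and N. Srebro. On margin maximization in linear and ReLU networks. arXiv:2110.02732.

[12] M. Wang and C. Ma. Understanding multi-phase optimization dynamics and rich nonlinear behaviors of ReLU networks. NeurIPS, 2023.

[13] E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. JMLR 26, 2025.

[14] E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939.

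[15] J. Town, E. Boursier, B. Lewis, M. Englert and R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.

[16] Y. Wang and M. Pilanci. Polynomial-time solutions for ReLU network training: A complexity classification via Max-Cut and zonotopes. arXiv:2311.10972.

[17] Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks. arXiv:2006.05900.

[18] D. Davis, D. Drusvyatskiy, S. Kakade and J. Lee. Stochastic subgradient method converges on tame functions. Foundations of Computational Mathematics 20, 2020.

## A Basic facts

We use two published results.

- **Chain rule** [18, 2]. Along the flow, $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere. By Cauchy–Schwarz, this gives $\|\theta(t)\|^2\le C(1+t)$.
- **Directional convergence** [2, 3]. If $\mathcal L<\log2$ at some time, then $\mathcal L\to0$ and $\theta/\|\theta\|$ converges to the direction of a KKT point of (1).

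By (6), $a_i^2-\|w_i\|^2$ is constant and $|\dot b_i|\le Cb_i$. Thus norms never vanish and signs never change. On bounded time intervals, $b_i=O(\alpha)$ and $\lambda_n=\frac12+o(1)$.

Differential statements hold almost everywhere. We also use that an absolutely continuous function has zero derivative almost everywhere on its zero set.

## B Proofs in Section 3

### B.1 Proof of Lemma 1

For feasible $\theta$,
$$\sum_n\lambda_n\le\sum_n\lambda_nq_n=\sum_ia_i\varphi_\lambda(w_i)\le\Phi(\lambda)\,\tfrac12\|\theta\|^2.$$
At a KKT point, the first inequality is an equality. Moreover, (5) gives $\|w_i\|^2=a_i\varphi_\lambda(w_i)=a_i^2$. Hence $\sum_n\lambda_n=\frac12\|\theta\|^2$. Some multiplier is positive, so $\min_nq_n=1$ and $\gamma(\theta)=1/\sum_n\lambda_n$. ∎

### B.2 Proof of Proposition 1

Let $\theta$ and $\theta'$ be KKT points with the same signs of all $a_i$ and all $x_n^Tw_i$. The masks of $\theta$ are then masks of $\theta'$. With the multiplier of $\theta$,
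$$\tfrac12\|\theta\|^2\le\sum_n\lambda_nq_n(\theta')=\sum_{i:a_i\ne0}a_i'\,w_i'^{\,T}\frac{w_i}{a_i}\le\tfrac12\|\theta'\|^2.$$
By symmetry, the two norms are equal. There are finitely many sign patterns. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 2

Let $\mu'$ be $\mu$ with the entries in $I$ set to zero. Comparing term by term gives $\varphi_\lambda(u)\le u^TZ^T\mu'\le\|Z^T\mu'\|$. Also,
$$\|Z^T\mu\|^2-\|Z^T\mu'\|^2=\sum_{n\in I}\lambda_n\big((G\mu)_n+(G\mu')_n\big),$$
and $(G\mu')_n\ge-\kappa\|\mu\|_\infty$ by (4). ∎

### C.2 Proof of Lemma 3

Put $\mu=\mu^++\mu^-$ and choose $n$ maximizing $\mu_n$. Then $\lambda_n>0$, so $q_n=1$. Let $J$ be the set of neurons whose mask is positive at $n$. These neurons have $x_n^Tw_i\ge0$. The others contribute to neither $q_n$ nor $\mu_n$. By (4),
$$1=\sum_{i\in J}(G\mu^{(i)})_n\ge\mu_n-(G_-\mu)_n\ge(1-\kappa)\|\mu\|_\infty.\qquad∎$$

### C.3 Proof of Proposition 2

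If there are no positive samples, then $\varphi_\lambda\le0$. Otherwise, put $A=\sum_{a_i>0}a_i^2>0$. The positive neurons share a direction, so $\|Z^T\mu^+\|=A$ and their total output is $(x^TZ^T\mu^+)_+$.

Feasibility gives $(G\mu^+)_n\ge1$ for every positive sample. In particular, these neurons are covering and $\mu^+\in\mathcal B(A\lambda)$. By Lemma 3,
$$\kappa\|\mu^+\|_\infty\le\frac\kappa{1-\kappa}\le1.$$
Lemma 2, applied to $A\lambda$, now gives $A\varphi_\lambda(u)\le A$ for every unit $u$. Exchanging signs bounds $-\varphi_\lambda$. ∎

### C.4 Proof of Proposition 3

Put $B=1/(1-\kappa)$ and let $n$ be a positive sample. Since $q_n\ge1$, the positive neurons active on $x_n$ satisfy $\sum a_i^2\ge1/R$. Hence $\lambda_n\le R\mu_n^+\le RB$.

The positive neurons contribute at least $(G\mu^+)_n$ to $q_n$. A negative neuron contributes $\min\{0,(G\mu^{(i)})_n\}\ge-(G_-\mu^{(i)})_n$. Thus, if $\lambda_n>0$,
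$$(G_+\mu^+)_n\le q_n+\big(G_-(\mu^++\mu^-)\big)_n\le1+\kappa B=B.$$
For a unit vector $u$, let $S$ be the set of positive samples on which it is active. Then
$$\big(\varphi_\lambda(u)\big)_+^2\le\Big\|\sum_{n\in S}\lambda_nx_n\Big\|^2\le R\sum_{n\in S}\lambda_n(G_+\mu^+)_n\le R^2B^2N.$$
Exchanging signs completes the proof. ∎

## D Proofs in Section 5

### D.1 Proof of Lemma 4

(a) We have $w_i(t)-w_i(0)=\operatorname{sign}(a_i)Z^T\mu(t)$, where $\mu(t)=\int_0^tb_i\,\sigma_i\circ\lambda$ is entrywise non-decreasing. By (4),
$$\|Z^T\mu(t)\|\ge\sqrt{1-\kappa}\,\|\mu(s)\|\ge c\|Z^T\mu(s)\|.$$
The claim follows because $\|w_i(0)\|\le C\alpha$.

(b) Take two positive covering neurons and put $g_i=Z^T(\sigma_i\circ\lambda)$. Both are active on every positive sample. Comparing term by term therefore gives $g_i^Tw_j\ge\varphi_\lambda(w_j)$, and likewise with $i,j$ exchanged. Hence
$$\frac d{dt}(b_ib_j-w_i^Tw_j)=b_i\big(\varphi_\lambda(w_j)-g_i^Tw_j\big)+b_j\big(\varphi_\lambda(w_i)-g_j^Tw_i\big)\le0.$$
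The differentiated quantity equals $\frac12b_ib_j\|u_i-u_j\|^2$. ∎

### D.2 Proof of Lemma 5

We work on $[0,\Lambda^2]$, where $\|\theta\|\le C\Lambda$. We first show that
$$\kappa\|\lambda\|_\infty\le\tfrac12-c.\tag{8}$$
This is immediate if $\kappa<1/2$. In the negatively correlated case, fix a positive neuron and put $V=\sum_{y_n=-1}(x_n^Tw_i)_+$. Let $J$ be the set of negative samples at which its mask is positive. Almost everywhere,
$$\dot V=-b_i(\sigma_i\circ\lambda)^TG\mathbf 1_J\le0.$$
Indeed, $(G\mathbf 1_J)_k\ge0$ for positive samples $k$, and $(G\mathbf 1_J)_k\ge1-\kappa$ for $k\in J$. Hence $V\le C\alpha$. The same argument applies to negative neurons. Thus $q_n\ge-C\alpha\Lambda$ for all $n$, so $\|\lambda\|_\infty\le\frac12+o(1)$. This proves (8).

If $n$ is not held, then $q_n\le mR\eta^2$ and $\lambda_n\ge\frac12-o(1)$. By (7) and (8), positive pre-activations on $x_n$ then increase at rate at least $cb_i$ for neurons of sign $y_n$. They decrease for neurons of the other sign. Before $t_n$, the latter fact gives $(x_n^Tw_i)_+\le C\alpha$ and $q_n\ge-C\alpha\Lambda$, which proves (a).

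The former fact proves (b), because $b_i\ge x_n^Tw_i/R$ and $|\dot b_i|\le Cb_i$. An initially active neuron of sign $y_n$ has norm below $\eta$ before $t_n$. Its exponential growth therefore gives $t_n\le C\Lambda$.

Next, a held sample stays held. Holding persists for a short time by continuity, so otherwise there is a first later time at which $n$ is not held. Just before that time, all positive pre-activations on $x_n$ of neurons of sign $y_n$ are increasing. A neuron that holds $n$ just before that time therefore still holds it, a contradiction.

A holding neuron has $b_i\ge c\eta$ by Lemma 4(a). By (4), on $(t_n,\bar t\,]$,
$$-\dot{\mathcal L}\ge\|\dot w_i\|^2\ge c\eta^2\lambda_n^2.$$
Cauchy–Schwarz gives $\int_{t_n}^{\bar t}\lambda_n\le C\sqrt\Lambda/\eta=o(\Lambda)$. Hence $\|\lambda\|_1=o(1)$ at some time in $[\bar t-\Lambda,\bar t\,]$. The loss is $o(1)$ at that time and is non-increasing, which proves (c). ∎

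### D.3 Proof of Lemma 6

Since $\ell(h)/N\le\ell(\min_nq_n)\le\ell(h)$, we have $h\le\min_nq_n\le h+C$. Hence $ce^{-h}\le\|\lambda\|\le\|\lambda\|_1\le Ne^{-h}$.

Put $\nu=\sum_n\lambda_nq_n$, so that $\theta^T\dot\theta=2\nu>0$. The function $q|\ell'(q)|/\ell(q)$ increases on $[0,\infty)$, because $|\ell'|=1-e^{-\ell}$. It follows that $\nu\ge h|\ell'(h)|$. Therefore
$$\frac{\dot h}h=\frac{\|\dot\theta\|^2}{h|\ell'(h)|}\ge\frac{2\|\dot\theta\|^2}{\theta^T\dot\theta}=\frac1{\cos^2\vartheta}\,\frac d{dt}\log\|\theta\|^2,$$
which is the first displayed inequality.

The neurons active on any given sample satisfy $\sum b_i^2\ge h/R$. Summing (4) over neurons gives $\|\dot\theta\|^2\ge ch\|\lambda\|^2$. Hence $\dot h\ge che^{-h}$, so $h\to\infty$ and $\|\theta\|^2\ge ch\to\infty$. The last two inequalities follow from $\frac d{dt}\|\theta\|^2=4\nu\le4Nhe^{-h}$ and $\|\lambda\|_1\le Ne^{-h}$. ∎

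### D.4 Proof of Proposition 4

We treat positive neurons. If there are no positive samples, their norms do not increase and we declare them minor. Otherwise, put $\tau=\min_{y_n=1}t_n$.

**Step 1: growth rates.** Define $\bar\lambda_n(t)=\frac12\mathbb I(t<t_n)$. Lemma 5 gives $\int_0^{\bar t}\|\lambda-\bar\lambda\|=o(\Lambda)$. Split $[0,\tau)$ into at most $N$ intervals on which $\bar\lambda$ is constant. On each, let $\mu$ minimize $\|Z^T\mu\|$ over $\mathcal B(\bar\lambda)$, and put
$$\rho=\|Z^T\mu\|\ge c,\qquad v=Z^T\mu/\rho.$$
For positive samples, (4) gives $(G\mu)_n-\kappa\|\mu\|_\infty\ge(1-2\kappa)/2$. By Lemma 2, every positive neuron satisfies
$$\frac d{dt}\log b_i\le\rho-c\,\mathbb I(i\text{ is not covering})+C\|\lambda-\bar\lambda\|.\tag{9}$$

Let $j$ be an initially covering positive neuron. It stays covering on $[0,\tau]$, so $\sigma_j\circ\bar\lambda\in\mathcal B(\bar\lambda)$. The minimality of $\mu$ gives $v^TZ^T\mu'\ge\rho$ for every $\mu'$ in this box. Hence
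$$\frac d{dt}v^Tw_j\ge b_j\big(\rho-C\|\lambda-\bar\lambda\|\big).$$
A negative sample has $\mu_n>0$ only before $t_n$. Lemma 5(a,b) thus gives $v^Tw_j\ge cb_j-C\alpha$. After a bounded time, exponential growth yields $cb_j\le v^Tw_j\le b_j$. Integrating $\frac d{dt}\log(v^Tw_j)$ over each interval, we obtain
$$\log b_j(\tau)\ge-\Lambda+\int_0^\tau\rho\,dt-o(\Lambda).$$
Since $b_j(\tau)\le\eta$, it follows that
$$\int_0^\tau\rho\,dt\le\Lambda+o(\Lambda).\tag{10}$$

**Step 2: major neurons.** Choose $t'=c_0\Lambda$, with $c_0>0$ so small that all norms are at most $\alpha^{1/2}$ on $[0,t']$. Then $t'<\tau$. By Lemma 5(b), a positive neuron that is not covering at $t'$ was not covering earlier. By (9) and (10), it has $b_i(\tau)<\alpha^{c_1}$ for some constant $c_1\in(0,1/4)$.

Call a positive neuron *major* if $b_i(\tau)\ge\alpha^{c_1}$, and *minor* otherwise. Major neurons are covering on $[t',\tau]$. By continuity, some positive neuron has reached norm $\eta$ by time $\tau$. Lemma 4(a) shows that it is major. It therefore holds every positive sample at $\tau$, and $t_n=\tau$ for all of them.

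**Step 3: persistence.** We have $h(\bar t)\le C\|\theta(\bar t)\|^2\le C\Lambda$, so $T>\bar t$. Lemma 6 gives $\|\theta\|^2\le C\Lambda^3$ on $[0,T]$ and $\int_{\bar t}^T\|\lambda\|_1\le C\log\Lambda$. Together with Lemma 5(c), this gives
$$\int_\tau^T\sum_{y_n=1}\lambda_n\,dt=o(\Lambda).$$
Positive neurons satisfy $\frac d{dt}\log b_i\le R\sum_{y_n=1}\lambda_n$. Hence minor neurons have norm at most $\alpha^{c_1/2}$ on $[\tau,T]$.

Major neurons have norm at least $c\alpha^{c_1}$ after $\tau$, by Lemma 4(a). As long as they all remain covering, Lemma 4(b), applied from time $t'$, gives
$$\|u_i-u_j\|^2\le C\alpha^{1-2c_1}\le C\alpha^{1/2}.$$
Suppose that covering first fails at a time in $(\tau,T]$, with $x_n^Tw_i=0$ for a major neuron $i$ and a positive sample $n$. At that time,
$$q_n\le C\alpha^{1/4}\Lambda^3+C\alpha^{c_1}=o(1).$$
Thus $\lambda_n>\kappa$ at nearby times. By (7), $x_n^Tw_i$ was positive and increasing just before it vanished, a contradiction. ∎

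### D.5 The optional negative class

Let $e$ be the appended unit vector, if there is one.

**Lemma 7.** *For Datasets A and B, positive neurons always satisfy $b_i\ge c\alpha$. There is a time $T_0$, independent of small $\alpha$, after which the following hold. Positive neurons obey (6) with only the positive samples present, so their norms are non-decreasing. Negative neurons contribute $O(\alpha^2)$ to the output on every positive sample.*

*Proof.* Let $\Pi$ be the projection onto the span of the $p_k$. By (6), $\|\Pi w_i\|$ is non-decreasing for positive neurons and non-increasing for negative ones. This gives the lower bound on $b_i$.

For a positive neuron, $e^Tw_i$ is non-increasing and is constant while negative. On bounded intervals it decreases at rate at least $c\alpha$ while positive. So it is constant and non-positive after a bounded time, and the terms involving $e$ vanish from (6).

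A negative neuron that is not initially active on $e$ never becomes so. Its norm is non-increasing, and its output is $O(\alpha^2)$. Any other negative neuron has $b_i\ge e^Tw_i\ge c\alpha$. Choose $v$ in the span of the $p_k$ with $v^Tp_k=1$ for all $k$. On bounded intervals, $v^Tw_i$ decreases at rate at least $c\alpha$ while the neuron is active on some $p_k$. Since $|v^Tw_i|\le C\alpha$, the neuron is active on no $p_k$ at some bounded time $s$. For $t\ge s$,
$$\frac d{dt}\tfrac12\|\Pi(w_i(t)-w_i(s))\|^2=-b_i\sum_{y_n=1}(\sigma_i)_n\lambda_n\,x_n^T(w_i(t)-w_i(s))\le0.$$
So it remains inactive on all the $p_k$. ∎

### D.6 Proof of Proposition 5

The data are negatively correlated and $\kappa\le(M+K-1)\varepsilon_0<1$, so Lemma 5 applies. We index $\lambda_k$ and $t_k$ by the vectors $p_k$. The *pattern* of a positive neuron is the set $S\subseteq\{0,\dots,K\}$ on which it is initially active. Distinct $p_k$ have negative inner products, so a negative pre-activation $p_k^Tw_i$ of a positive neuron stays negative forever. In particular, we may ignore empty patterns.

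**Step 1: the fastest patterns.** Put
$$g_S=M\,\mathbb I(0\in S)\,p_0+\sum_{k\in S\setminus\{0\}}p_k,\qquad\rho_S=\tfrac12\|g_S\|.$$
First let $\delta=0$. If $S$ contains $0$ and $r$ other indices, then
$$\|g_S\|^2=F(r):=M^2+r(1-2M\varepsilon_0)-r(r-1)\varepsilon_0.$$
The increment $F(r+1)-F(r)=1-2(M+r)\varepsilon_0$ is positive for $r=0$ and negative for $r\ge1$. If $0\notin S$, then $\|g_S\|^2\le K<F(1)$. So the patterns $\{0,k\}$ are exactly the maximizers.

For $\delta>0$, write $\rho_k=\rho_{\{0,k\}}$, and let $\rho'$ be the largest rate of any other pattern. Then $\rho_1>\dots>\rho_K$. Fix $\delta$ so small that
$$2(M+K)(1-\rho_K/\rho_1)<1-\rho'/\rho_1.\tag{11}$$
The $p_k$ are linearly independent, so every pattern occurs in a complete initialization.

**Step 2: the holding times.** Put $\tau=\min_kt_k$. By Lemma 5, active sets among the $p_k$ are constant on $[0,\tau]$, and $\lambda_k=\frac12+o(1)$ there. A neuron of pattern $S$ has $g_S^Tw_i(0)\ge c\alpha$, and
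$$\dot b_i\le(\rho_S+o(1))b_i,\qquad\frac d{dt}\frac{g_S^Tw_i}{\|g_S\|}\ge(\rho_S-o(1))b_i.$$
Hence $\log b_i(t)=-\Lambda+\rho_St+o(\Lambda)$ on $[0,\tau]$. The first of these neurons to reach norm $\eta$ therefore has pattern $\{0,1\}$. Thus $t_0=t_1=\tau=\Lambda/\rho_1+o(\Lambda)$.

For a neuron of pattern $\{0,k\}$, on $[\tau,t_k]$ we have $cb_i\le p_k^Tw_i\le b_i$ and
$$\frac d{dt}\log b_i\le\lambda_k+M\lambda_0,\qquad\frac d{dt}\log(p_k^Tw_i)\ge\lambda_k-M\varepsilon_0\lambda_0>0.$$
Since $\int_\tau^{\bar t}\lambda_0=o(\Lambda)$, on this interval
$$\log b_i(t)=-(1-\rho_k/\rho_1)\Lambda+\tfrac12(t-\tau)+o(\Lambda).$$
A neuron whose pattern is not of this form satisfies, for $t\ge\tau$,
$$\log b_i(t)\le-(1-\rho'/\rho_1)\Lambda+(M+K)(t-\tau)+o(\Lambda).$$
By (11), such a neuron cannot be the first to hold $p_k$. A neuron of pattern $\{0,l\}$ with $l\ne k$ never holds it. Therefore
$$t_k=\tau+2(1-\rho_k/\rho_1)\Lambda+o(\Lambda).$$
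In particular, $t_l-t_k\ge c\Lambda$ for $1\le k<l$.

**Step 3: deactivation.** Take a positive neuron whose pattern contains $k$ and $l$, with $1\le k<l$. On $[t_k,t_l]$, it is active on $p_l$ and $\lambda_l\ge1/3$. Thus
$$\frac d{dt}p_k^Tw_i\le b_i(\lambda_k-\varepsilon_0/3).$$
By Lemma 5(c), $[t_k,t_l]$ contains an interval of length $6/\varepsilon_0$ on which $\int\lambda_k=o(1)$. Let $b$ be the norm at its start. By Lemma 7, $b\le b_i\le Cb$ throughout it. At its end,
$$p_k^Tw_i\le b\,(1+o(1)-2)<0,$$
and this sign is permanent. Hence, after $t_K$, no positive neuron is active on both $p_k$ and $p_l$. ∎

### D.7 Proof of Proposition 6

A positive neuron that is initially inactive on all three vectors stays so. Call the other positive neurons *live*.

**Step 1: the early phase.** For a live neuron, put $v_k=p_k^Tw$. Let $\tilde\lambda_k$ be $\lambda_k$ times the mask entry, averaged over copies when $k=0$. Then
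$$\begin{aligned}\dot v_0&=b\,(M\tilde\lambda_0-\varepsilon_0\tilde\lambda_1+0.7\tilde\lambda_2),\\ \dot v_1&=b\,(-M\varepsilon_0\tilde\lambda_0+\tilde\lambda_1+\zeta\tilde\lambda_2),\\ \dot v_2&=b\,(0.7M\tilde\lambda_0+\zeta\tilde\lambda_1+\tilde\lambda_2).\end{aligned}$$
We work on a bounded interval, where $\lambda_k=\frac12+o(1)$. Once $v_0$ or $v_2$ is positive, it stays positive. While $v_0\le0$, we have $M\tilde\lambda_0\le\varepsilon_0\tilde\lambda_1$ almost everywhere, so $\dot v_1\ge0$. The neuron is therefore always active on some $p_k$, and $\dot v_2\ge c\alpha$.

After a bounded time, $v_2>0$. Then $\dot v_0\ge c\alpha$, because $\varepsilon_0<0.7$. After a further bounded time, $v_0>0$. Then $\dot v_1\le-c\alpha$, because $M\varepsilon_0>1+\zeta$. After another bounded time, $v_1<0$, and by Lemma 7,
$$\dot w=\tfrac b2\,(Mp_0+p_2+o(1)).$$
Let $\hat g$ be the unit vector along $Mp_0+p_2$. For every $\delta>0$, there is thus a time $T_1\ge T_0$, independent of small $\alpha$, at which all live neurons have $\|u_i-\hat g\|\le\delta$.

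**Step 2: all later times.** Fix $\delta$ small and consider the times from $T_1$ until some live neuron has $p_1^Tw_i=0$. During this period, all live neurons are active on $p_0$ and $p_2$. They satisfy $\dot w_i=b_ig$ with the same vector $g=M\lambda_0p_0+\lambda_2p_2$. Hence $b_ib_j-w_i^Tw_j$ is constant. The norms increase, so $\|u_i-u_j\|\le2\delta$.

At $T_1$, the quantity $\min_i(p_2-p_0)^Tw_i$, taken over live neurons, is negative. It cannot become positive. Indeed, whenever it is positive, Lemma 7 gives $f(\theta;p_2)\ge f(\theta;p_0)-O(\alpha^2)$. Then $\lambda_2\le(1+o(1))\lambda_0$, and
$$(p_2-p_0)^Tg=0.3(\lambda_2-M\lambda_0)<0.$$
Consequently, every live neuron has $(p_2-p_0)^Tu_i\le2\delta$.

Integrating from $T_1$, write $u_i=\mu_0p_0+\mu_2p_2+\xi$, with $\mu_0,\mu_2\ge0$ and $\|\xi\|\le\delta$. The preceding bound gives $\mu_2\le\mu_0+10\delta$. Since $\mu_0+\mu_2\ge1-\delta$, we have $\mu_0\ge\frac12-6\delta$. Therefore
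$$p_1^Tu_i\le-(\varepsilon_0-\zeta)(\tfrac12-6\delta)+11\delta<0.$$
This bound is uniform in time, so the period never ends. ∎

## E Proofs of the main results

### E.1 Proof of Theorem 1

By Lemma 5(c) and directional convergence, the flow converges in direction to a KKT point. Suppose that this point is suboptimal along some sequence $\alpha\to0$.

Consider the times at which $\Lambda^2\le h\le\Lambda^3$. By Lemma 6, at these times
$$ch\le\|\theta\|^2\le C\Lambda+Ch\le Ch.$$
Over this period, $\log(h/\|\theta\|^2)$ changes by $O(1)$, while $\log\|\theta\|^2$ increases by $\log\Lambda-O(1)$. By Lemma 6, it contains a time $t^\circ$ at which (6) holds and $\vartheta=o(1)$. At this time, put
$$\hat\theta=\frac{\theta}{\sqrt{\min_nq_n}},\qquad\hat\lambda=\frac{\|\theta\|}{\|\dot\theta\|}\,\lambda.$$
Both are bounded, by Lemma 6. Pass to a subsequence along which they and the masks converge.

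The limit is feasible, and the limiting masks are masks for it. Since $\vartheta\to0$, (6) gives the first two equations in (5). If the limiting margin of sample $n$ exceeds $1$, then $q_n-\min_kq_k\to\infty$ before normalization, so $\hat\lambda_n\to0$. The limit is therefore a KKT point. By Proposition 4, it has at most one direction per sign. By Proposition 2 and Lemma 1, its margin is $\gamma^*$.

Thus $2h/\|\theta\|^2=\gamma^*-o(1)$ at $t^\circ$. This quantity is non-decreasing and is at most $\gamma(\theta)$. The final KKT point therefore has margin at least $\gamma^*-o(1)$. By Proposition 1, its margin equals $\gamma^*$ far enough along the subsequence, a contradiction. ∎

### E.2 Proof of Theorem 2

(a) Put $M=\lfloor1/(2\varepsilon)\rfloor$ and $K=N-M$. Then $N/2\le\lfloor3(N-1)/4\rfloor\le M\le N-2$. Hence $2\le K\le M$, and
$$K\ge N\Big(1-\frac1{2\kappa_0}\Big)\ge\tfrac34(2\kappa_0-1)N.$$
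Choose $\frac1{2(M+1)}<\varepsilon_0<\min\{\varepsilon,1/5\}$ and take Dataset A. By Lemma 5(c), the loss tends to zero and the direction converges.

If a unit vector $u$ is active on at most one of $p_1,\dots,p_K$, then
$$\sum_{k=1}^K(p_k^Tu)_++\frac1K(p_0^Tu)_+\le\sqrt{1+K^{-2}}.$$
By Proposition 5, at large times we may sum this over positive neurons with weights $b_i^2$. We obtain
$$\sum_{a_i>0}b_i^2\ge\sqrt{K^2+1}\,\min_nq_n.$$
So $\lim\gamma\le1/\sqrt{K^2+1}$.

A single neuron along $p_0+\dots+p_K$ is feasible at a cost $P_0\ge1$ that tends to $\sqrt{(K+1)/(1-K\varepsilon_0)}$ as $\delta\to0$. Moreover,
$$\frac{(K^2+1)(1-K\varepsilon_0)}{K+1}>\max\{1,K/3\}.$$
For $K=2$ this follows from $\varepsilon_0<1/5$, and for $K\ge3$ from $K\varepsilon_0<1/2$. Taking $\delta$ small proves the stated ratio.

With the negative class, we also have $\sum_{a_i<0}b_i^2\ge\min_nq_n$, while $P^*\le P_0+1$. The ratio is then at least $(\sqrt{K^2+1}+1)/(P_0+1)$. This exceeds both $1$ and $\sqrt{K^2+1}/(2P_0)$.

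(b) Take Dataset B with $M=N-2$ and $\varepsilon_0=\min\{\varepsilon,0.6\}$. It has $\kappa=M\varepsilon_0$. By Proposition 6, $f(\theta(t);p_1)\le0$ at all large times. ∎

### E.3 Proof of Theorem 3

The margin bound follows from Lemma 1 and Proposition 3. Convergence follows from Lemma 5(c) and directional convergence. ∎

### E.4 Proof of Theorem 4

**The case $\kappa\le1/2$.** If a class is empty, drop its variable from (3). By (4), the data are linearly separable, so (3) is strictly feasible. Its optimality conditions are exactly (5) for the network with neurons
$$w_\pm=v_\pm/\sqrt{\|v_\pm\|},\qquad a_\pm=\pm\sqrt{\|v_\pm\|}.$$
This network has cost $\|v_+\|+\|v_-\|$. It is globally optimal by Proposition 2 and Lemma 1.

**Hardness.** Choose rationals $r,s$ with $r^2+s^2=1$ and $\beta:=s^2-r^2\in(1/2,\min\{\kappa_0,1\})$. Take a graph on $K$ vertices with maximum cut size $\mathrm{mc}$. Let $E_k$ be the rows of its oriented vertex-edge incidence matrix, and let $\Delta=EE^T$ be its Laplacian. Put $\delta=K^{-2}$ and define $N=2K$ positively labeled inputs
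$$x_{k,\pm}=(re_k,\ \pm se_k,\ \pm\delta E_k),$$
where the $e_k$ are the standard basis vectors. Then $\kappa\le\beta+2\delta^2K\le\kappa_0$ for large $K$.

Consider the sum of any subset of the inputs. If the subset contains exactly one input from each pair, with signs $\xi\in\{\pm1\}^K$, the squared norm of the sum is
$$K+\delta^2\xi^T\Delta\xi\le K+4\delta^2\mathrm{mc}.$$
For any other subset, it is at most $K-(2\beta-1)+2\delta^2K^2$, which is at most $K$ for large $K$. Hence $\Phi(\mathbf 1)^2\le K+4\delta^2\mathrm{mc}$. Lemma 1 gives
$$(P^*)^2/4\ge\frac{K^2}{K+4\delta^2\mathrm{mc}}\ge K-4\delta^2\mathrm{mc}.$$

Conversely, let $\xi$ be a maximum cut and $D=\operatorname{diag}(\xi)$. The families $(x_{k,\xi_k})_k$ and $(x_{k,-\xi_k})_k$ both have Gram matrix $I+\delta^2D\Delta D$. Fit each family by one neuron along its minimum-norm interpolant of the value $1$. Since $(I+H)^{-1}\preceq I-H+H^2$ for $H\succeq0$,
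$$(P^*)^2/4\le\mathbf 1^T(I+\delta^2D\Delta D)^{-1}\mathbf 1\le K-4\delta^2\mathrm{mc}+4\delta^4K^3.$$

Thus $\big(K-(P^*)^2/4\big)/(4\delta^2)$ lies in $[\mathrm{mc}-1/K,\ \mathrm{mc}]$. A relative error of $N^{-6}$ in $P^*$ changes this number by $O(1/K)$. Rounding it recovers $\mathrm{mc}$ for large $K$, and computing $\mathrm{mc}$ is NP-hard. ∎
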